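\documentclass[11pt, reqno]{article}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\def\b{\mathbb }
\def\phi{\varphi }
\def\epsilon{\varepsilon}

\swapnumbers

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\begin{document}

\title{Uniform behavior at the trivial representation and the existence of
$L^1$ pointwise ergodic sequences of sets in all locally compact second
countable groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Let $G$ be a locally compact second countable group, amenable or not. We
construct compact sets $F_1\subset F_2\subset\cdots$ exhausting $G$ such that
the ergodic averages over the $F_j$ converge almost everywhere for every
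probability preserving action and every integrable function. For countable $G$,
the $F_j$ can be chosen as the balls of a proper invariant metric, which in
general is not a word metric. The main step is a subsequence theorem. Suppose
that probability measures $\alpha_k$ on $G$ satisfy
$$\|U(\alpha_k)(U(g)-I)\|\longrightarrow0$$
uniformly in the unitary representation $U$ and locally uniformly in $g$,
together with a local regularity condition which is void for discrete groups.
Then a subsequence, independent of the action, satisfies the weak type $(1,1)$
maximal inequality and the pointwise ergodic theorem in $L^1$. This was known
for F{\o}lner sequences (Lindenstrauss) and for $G=\b Z$ (LaVictoire). With a
uniform estimate for spherical functions near the trivial character, we also
prove the $L^1$ theorem along all lacunary sequences of radii for balls in
$SL_2(\b R)$ and $SL_2(\b C)$ and for even spheres in free groups of finite
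rank.
\end{abstract}

\section{Introduction}

Let $G$ be a locally compact second countable group with identity $e$ and left
Haar measure $m$. A $G$-space is a standard probability space $(X,\mu)$ with a
Borel right action $x\mapsto xg$ which preserves $\mu$. Let $\mathcal I$ be its
$\sigma$-algebra of invariant sets. For a probability measure $\alpha\in M^1(G)$
consider the averages
$$\pi(\alpha)f(x):=\int_G f(xg)\> d\alpha(g)\quad\quad(f\in L^1(X)).$$
We call $(\alpha_j)_{j\ge1}\subset M^1(G)$ a \emph{Birkhoff sequence} if there
is a constant $C$ such that for all $G$-spaces, all $f\in L^1(X)$, and all
$\lambda>0$,
\begin{equation}\label{birkhoff}
\mu\bigl(\sup_j|\pi(\alpha_j)f|>\lambda\bigr)\le \frac{C}{\lambda}\|f\|_1
\quad\quad\text{and}\quad\quad
\lim_{j\to\infty}\pi(\alpha_j)f=E(f|\mathcal I)\quad\text{a.e.}
\end{equation}
For a compact set $F$ with $m(F)>0$ let $u_F\in M^1(G)$ be the normalized
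restriction of $m$ to $F$. By the classical ergodic theorem, the $u_{[-j,j]}$
form a Birkhoff sequence on $\b Z$. We show that every group has a sequence of
sets with this property.

\begin{theorem}\label{main-sets}
Every locally compact second countable group $G$ contains compact sets
$F_1\subset F_2\subset\cdots$ of positive measure with union $G$ such that
$(u_{F_j})_{j\ge1}$ is a Birkhoff sequence.

If $G$ is countable, then the $F_j$ can be chosen as the closed balls of radius
$j$ about $e$ for an integer-valued left invariant metric with finite balls. In
particular, for all $G$-spaces and $f\in L^1(X)$,
$$\lim_{j\to\infty}\frac{1}{|F_j|}\sum_{g\in F_j}f(xg)=E(f|\mathcal I)(x)
\quad\text{for almost all } x\in X.$$
\end{theorem}

For amenable groups, the search for such sets is described in \cite{Te} and
\cite{N2}. It was completed by Lindenstrauss \cite{Li}, who proved that every
F{\o}lner sequence has a Birkhoff subsequence. On an arbitrary group, the
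Ces\`aro means of the convolution powers of a generating measure form a Birkhoff
sequence by Hopf's theorem, but these means are not uniform distributions on
sets. For uniform averages on nonamenable groups there are pointwise theorems in
$L^p$ with $p>1$, or in $L\log L$, for special classes such as free groups,
semisimple Lie groups, and their lattices; see \cite{N1}, \cite{NS}, \cite{MNS},
\cite{Bu}, \cite{GN}, and also \cite{BN} for a general construction of weighted
averages. At $p=1$ there is a real obstruction. Building on an example of
Ornstein \cite{O}, Tao \cite{Ta} showed that the $L^1$ theorem is false for the
spheres and balls of the free group, and Bowen and Burton \cite{BB} did the same
for the balls of $PSL_2(\b R)$. To our knowledge, Theorem \ref{main-sets} is new
beyond the amenable case.

Our point of departure is the paper \cite{V} of Voit on biinvariant random walks
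on $GL_n(\b F)$ for $\b F=\b R,\b C$. There a central limit theorem is deduced
from a single estimate for the spherical functions near the trivial character
$\phi_{i\rho}\equiv1$, and the decisive feature of this estimate is its
uniformity. We ask which uniform behavior at the trivial character leads to
almost everywhere convergence. The answer can be stated without any
commutativity, as follows.

For a bounded complex measure $\gamma$ on $G$ let $\|\gamma\|$ be its total
variation norm, and put
$$\|\gamma\|_*:=\sup_U\Bigl\|\int_G U(g)\>d\gamma(g)\Bigr\|\le\|\gamma\|,$$
where $U$ runs through the continuous unitary representations of $G$. For
$\alpha\in M^1(G)$ and a compact set $L\subset G$ we define the defect
$$D_L(\alpha):=\sup_{g\in L}\|\alpha*\delta_g-\alpha\|_*.$$
We say that $(\alpha_k)_{k\ge1}\subset M^1(G)$ is a \emph{spectral F{\o}lner
sequence} if $D_L(\alpha_k)\to0$ for all compact $L$. We call the sequence
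\emph{thick} if there are a compact neighborhood $V$ of $e$ and $C_0\ge1$ with
\begin{equation}\label{thick}
\lim_{k\to\infty}\bigl\|(\alpha_k-C_0\cdot\alpha_k*u_V)^+\bigr\|=0.
\end{equation}
On a discrete group every sequence is thick, with $V=\{e\}$ and $C_0=1$. Our
main result is:

\begin{theorem}\label{main-sub}
Every thick spectral F{\o}lner sequence on a locally compact second countable
group has a subsequence which is a Birkhoff sequence, with $C=1000\,C_0$ in
(\ref{birkhoff}).
\end{theorem}

The subsequence depends neither on the action nor on the function. Its existence
is not a soft fact: for the averages along the squares or the primes in $\b Z$,
which converge a.e.\ in $L^p$ for $p>1$, every subsequence fails in $L^1$; see
\cite{L2}.

Two special cases of Theorem \ref{main-sub} were known. A right F{\o}lner
sequence satisfies $\|\alpha_k*\delta_g-\alpha_k\|\to0$ locally uniformly. It is
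thus a thick spectral F{\o}lner sequence, and we recover the result of
Lindenstrauss stated above. For $G=\b Z$, Theorem \ref{main-sub} is due to
LaVictoire \cite{L1}, after work of Bellow, Jones, and Rosenblatt \cite{BJR} for
$p>1$. Both proofs take place on the group and are then transferred to the
action, which requires amenability. In contrast to F{\o}lner sets, spectral
F{\o}lner sets exist in all groups, and this will yield Theorem \ref{main-sets}.

Now let $(G,K)$ be a Gelfand pair, for instance $(GL_n(\b F),U_n(\b F))$. Let
$\mathcal P$ be the space of its positive definite spherical functions with the
topology of locally uniform convergence, and let
$\tilde\alpha(\phi):=\int_G\phi\>d\alpha$ be the spherical Fourier transform. In
this setting our hypothesis means concentration at the trivial character.

\begin{corollary}\label{gelfand}
Let $(\alpha_k)$ be a thick sequence of $K$-biinvariant probability measures. If
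$\tilde\alpha_k\to0$ uniformly outside of each neighborhood of $1$ in
$\mathcal P$, then $(\alpha_k)$ has a Birkhoff subsequence.
\end{corollary}

The subsequences in Theorem \ref{main-sub} are very sparse. For the averages in
the counterexamples of \cite{Ta} and \cite{BB}, the method of \cite{V} leads to
a much better growth condition.

\begin{theorem}\label{main-lac}
Let $\kappa>1$, $t_1\ge1$, and $t_{j+1}\ge\kappa t_j$ for all $j$.
\begin{enumerate}
\item[\rm{(1)}] Let $G=SL_2(\b F)$ and $G_t:=\{g\in G:\>2\ln\|g\|\le t\}$ with
the operator norm $\|g\|$. Then $(u_{G_{t_j}})_{j\ge1}$ is a Birkhoff sequence.
\item[\rm{(2)}] Let $G$ be the free group on $2\le r<\infty$ generators and
$\sigma_k$ the uniform distribution on the reduced words of length $k$. If the
$t_j$ are even integers, then (\ref{birkhoff}) holds for
$\alpha_j=\sigma_{t_j}$, where $\mathcal I$ now consists of the sets which are
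invariant under all words of even length.
\end{enumerate}
\end{theorem}

We prove Theorem \ref{main-sub} in Section 2 and Theorem \ref{main-sets} in
Section 3. Section 4 deals with spherical functions and contains the proofs of
Corollary \ref{gelfand} and Theorem \ref{main-lac}. A combinatorial lemma, needed
only for the statement about metrics, is postponed to the appendix.

We close the introduction with three limitations. Theorem \ref{main-sets} makes
no statement about word metrics. Our sparseness condition (\ref{sparse}) does not
recover the temperedness criterion of \cite{Li}. Finally, we do not decide
whether (\ref{thick}) can be omitted for nondiscrete groups.

\section{Proof of the subsequence theorem}

A Markov operator on a probability space is a positive operator on $L^1$ which
preserves the constants and the integral. Norms and adjoints of operators refer
to $L^2$. The operators $\pi(\alpha)$ are Markov operators with
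$\pi(\alpha)\pi(\beta)=\pi(\alpha*\beta)$ and $\pi(\alpha)^*=\pi(\alpha^*)$,
where $\alpha^*$ is the image of $\alpha$ under inversion.

The first lemma takes the place of a covering lemma. It turns an $L^2$ maximal
inequality into a weak type $(1,1)$ inequality. At the first time at which the
average at a point is large, we try to remove one unit of mass at this point. The
removed masses add up to a \emph{bounded} function, because each point is used
only once. The procedure is related to the filling scheme of Chacon and Ornstein
\cite{CO}. In this section we only need the case $S=\bar S=I$, $b=1$.

\begin{lemma}\label{filling}
Let $S,\bar S,P_1,P_2,\ldots$ be Markov operators, let $R_j$ and $R_{i,j}$
$(1\le i<j)$ be nonnegative multiples of Markov operators, and let $b,c>0$.
Assume that for all nonnegative $f\in L^1$ and $h\in L^\infty$ and all $i<j$,
\begin{enumerate}
\item[\rm{(1)}] $S=S^*$ and $S(f\cdot Sh)\le b\cdot\bar S(h\cdot Sf)$;
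\item[\rm{(2)}] $SP_j\cdots P_{i+1}f\le R_{i,j}Sf$;
\item[\rm{(3)}] $\|R_{i,j}-R_j\|\le c\cdot2^{i-j}$;
\item[\rm{(4)}] $\|\sup_jR_jh\|_2\le c\|h\|_2$.
\end{enumerate}
Then for all nonnegative $f\in L^1$ and $\lambda>0$,
$$\mu\bigl(\sup_jSP_j\cdots P_1f>2\lambda\bigr)\le(1+4bc^2)\|f\|_1/\lambda.$$
\end{lemma}

\begin{proof}
We may take $\lambda=1$. Put $f_j:=P_j\cdots P_1f$, and let $E_j$ be the set on
which $j$ is the first index with $Sf_j>2$. Starting with $r_1:=f_1$, we define
recursively
$$E_j':=E_j\cap\{Sr_j\ge1\},\quad\quad
s_j:=r_j\cdot S\Bigl(\frac{{\bf 1}_{E_j'}}{Sr_j}\Bigr),\quad\quad
r_{j+1}:=P_{j+1}(r_j-s_j),$$
where the quotient is $0$ outside of $E_j'$. It has values in $[0,1]$, and thus
$0\le s_j\le r_j$ for all $j$. Moreover, by induction,
\begin{equation}\label{decomp}
f_j=r_j+\sum_{i<j}P_j\cdots P_{i+1}s_i.
\end{equation}
As $S$ is self-adjoint, $\int s_j\>d\mu=\mu(E_j')$. Since
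$\int r_{j+1}\>d\mu=\int(r_j-s_j)\>d\mu$, we obtain
\begin{equation}\label{mass}
\sum_j\mu(E_j')=\sum_j\|s_j\|_1\le\|f\|_1.
\end{equation}

Put $h_j:=Ss_j$ and $h:=\sum_jh_j$. Condition (1) gives
$h_j\le b\bar S{\bf 1}_{E_j'}$. The sets $E_j'$ are disjoint, so $h\le b$.
Therefore, by (\ref{mass}),
\begin{equation}\label{l2}
\sum_j\|h_j\|_2^2\le\|h\|_2^2\le b\|f\|_1.
\end{equation}
On $E_j\setminus E_j'$ we have $Sf_j-Sr_j>1$. By (\ref{decomp}) and (2) it
follows that on this set
$$1<\sum_{i<j}R_{i,j}h_i\le R_jh+|e_j|
\quad\quad\text{with}\quad\quad e_j:=\sum_{i<j}(R_{i,j}-R_j)h_i.$$
Condition (3), Young's inequality for sequences, and (\ref{l2}) show that
$\sum_j\|e_j\|_2^2\le c^2\|h\|_2^2$. Together with (4) this yields
$$\sum_j\mu(E_j\setminus E_j')\le
\Bigl\|\sup_jR_jh+\Bigl(\sum_j|e_j|^2\Bigr)^{1/2}\Bigr\|_2^2
\le4c^2\|h\|_2^2\le4bc^2\|f\|_1.$$
Adding (\ref{mass}) gives the claim.
\end{proof}

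We next fix the growth condition for the subsequence. Let $V$ be a compact
neighborhood of $e$, and let $\{e\}=L_0\subset L_1\subset\cdots$ be compact
symmetric sets with union $G$. Put $M_j:=2^jm(L_jV)/m(V)$, so that
$1=M_0<M_1<\cdots$. In the following three lemmas we assume that
$\alpha_j\in M^1(G)$ is supported in $L_j$ and that
\begin{equation}\label{sparse}
D_{(L_{j-1})^{2j}}(\alpha_j)\le\epsilon_j:=2^{-j}M_{j-1}^{-1/2}
\quad\quad(j\ge1).
\end{equation}
For a given $G$-space we write
$$A_j:=\pi(\alpha_j),\quad\quad B_j:=A_j\cdots A_1,\quad\quad T_j:=B_j^*B_j,
\quad\quad B_0=T_0:=I.$$
Integration of (\ref{sparse}) shows that
\begin{equation}\label{absorb}
\|A_jW-A_j\|\le\epsilon_j
\end{equation}
whenever $W$ is a product of at most $2j$ of the operators $A_i,A_i^*$ with
$i<j$.

The following is a special case of Rota's theorem \cite{R}. We recall the short
proof.

\begin{lemma}\label{rota}
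For $f\in L^2$, the sequence $T_jf$ converges a.e., and
$\|\sup_j|T_jf|\|_2\le2\|f\|_2$.
\end{lemma}

\begin{proof}
Let $Y_0,g_1,g_2,\ldots$ be independent with the distributions
$\mu,\alpha_1,\alpha_2,\ldots$, and put $Y_j:=Y_0g_1^{-1}\cdots g_j^{-1}$. As
$\mu$ is invariant, $Y_j$ has distribution $\mu$ and is independent of
$(g_i)_{i\ge1}$. The $\sigma$-algebras $\mathcal F_j$ generated by
$Y_j,g_{j+1},g_{j+2},\ldots$ decrease, and $Y_0=Y_jg_j\cdots g_1$ implies
$E(f(Y_0)|\mathcal F_j)=B_jf(Y_j)$. By Doob's theorems, this reversed martingale
converges a.s., and its maximal function has $L^2$-norm at most $2\|f\|_2$.
Since $T_jf(Y_0)=E(B_jf(Y_j)|Y_0)$, both assertions follow.
\end{proof}

\begin{lemma}\label{l2-theory}
For $f\in L^2$ we have $A_jf\to E(f|\mathcal I)$ a.e.\ and
$\|\sup_j|A_jf|\|_2\le5\|f\|_2$.
\end{lemma}

\begin{proof}
We decompose
$$A_j-T_{j+1}=A_j(T_{j-1}-T_{j+1})+(A_j-A_jT_{j-1})+(A_jT_{j+1}-T_{j+1}).$$
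By (\ref{absorb}), the second term has norm at most $2^{-j}$. The adjoint of the
third term is $B_{j+1}^*(A_{j+1}B_jA_j^*-A_{j+1}B_j)$, and its norm is at most
$2\epsilon_{j+1}\le2^{-j}$ for the same reason. For the first term, notice that
$\langle T_jf,f\rangle=\|B_jf\|_2^2$ decreases. Hence
$0\le T_{j-1}-T_{j+1}\le I$ as quadratic forms, and
$$\sum_j\|(T_{j-1}-T_{j+1})f\|_2^2\le\sum_j\langle(T_{j-1}-T_{j+1})f,f\rangle
\le2\|f\|_2^2.$$
Altogether,
$$\Bigl(\sum_j\|A_jf-T_{j+1}f\|_2^2\Bigr)^{1/2}\le(\sqrt2+2/\sqrt3)\|f\|_2
\le3\|f\|_2.$$
Lemma \ref{rota} now gives the maximal inequality and the a.e.\ convergence of
$A_jf$.

It remains to identify the limit. The $A_j$ fix the invariant functions. By
(\ref{sparse}), they tend to $0$ in norm on all functions $\pi(\delta_g)h-h$ with
$g\in G$ and $h\in L^2$, and these span a dense subspace of the orthogonal
complement of the invariant functions. The limit is thus $E(f|\mathcal I)$.
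\end{proof}

Lemma \ref{filling} applies to the products $B_j$. In order to return to the
$A_j$, we split functions according to their size. This device is familiar from
the theory of rough maximal operators and is also used in \cite{L1}.

\begin{lemma}\label{weak}
For all nonnegative $f\in L^1$ and $\lambda>0$,
$$\mu\bigl(\sup_jA_j\pi(u_V)f>4\lambda\bigr)\le104\,\|f\|_1/\lambda.$$
\end{lemma}

\begin{proof}
Let $\lambda=1$ and $f$ be Borel, and define $h:=\pi(u_V)f$ at every point by its
integral. We use Lemma \ref{filling} with $S=\bar S=I$, $P_j=R_j=A_j$, and
$R_{i,j}=A_j\cdots A_{i+1}$. By (\ref{absorb}) and Lemma \ref{l2-theory}, its
conditions hold with $b=1$ and $c=5$. Therefore
\begin{equation}\label{weak-B}
\mu\bigl(\sup_jB_jh>2\bigr)\le101\,\|f\|_1.
\end{equation}
Let $h_j',h_j'',h_j'''$ be the parts of $h$ on the sets $\{h\le M_{j-1}\}$,
$\{M_{j-1}<h\le M_j\}$, and $\{h>M_j\}$ respectively. Then
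\begin{equation}\label{four}
A_jh\le B_jh+|(A_j-B_j)h_j'|+A_jh_j''+A_jh_j'''.
\end{equation}
By (\ref{absorb}), and as the $h_j''$ have disjoint supports,
$$\sum_j\|(A_j-B_j)h_j'\|_2^2\le\sum_j\epsilon_j^2M_{j-1}\|f\|_1\le\|f\|_1
\quad\quad\text{and}\quad\quad
\sum_j\|A_jh_j''\|_1\le\|f\|_1.$$
Thus, outside of a set of measure at most $2\|f\|_1$, the second and the third
term on the right of (\ref{four}) are at most $1$ for all $j$.

Finally, if $A_jh_j'''(x)>0$, then $h(xg)>M_j$ for some $g\in L_j$. As
$gV\subset L_jV$, this implies $\pi(u_{L_jV})f(x)>2^j$, which happens on a set of
measure at most $2^{-j}\|f\|_1$. So the last term in (\ref{four}) vanishes for
all $j$ outside of a set of measure at most $\|f\|_1$. In combination with
(\ref{weak-B}), the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main-sub}]
Let $(\alpha_k)$ be a spectral F{\o}lner sequence with (\ref{thick}). Choose
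compactly supported $\alpha_k'\in M^1(G)$ with $\|\alpha_k-\alpha_k'\|\le2^{-k}$.
Then $(\alpha_k')$ is a spectral F{\o}lner sequence, and
$\theta_k:=(\alpha_k-C_0\alpha_k'*u_V)^+$ satisfies $\|\theta_k\|\to0$.

We choose indices $k_j$ and sets $L_j$ alternately. Given $L_{j-1}$, take
$k_j>k_{j-1}$ so large that $\alpha_{k_j}'$ satisfies (\ref{sparse}) and
$\|\theta_{k_j}\|\le2^{-j}$. Then let $L_j$ be a compact symmetric set which
contains $L_{j-1}$, the support of $\alpha_{k_j}'$, and the $j$-th member of a
fixed compact exhaustion of $G$. These choices do not involve any $G$-space.

With $A_j=\pi(\alpha_{k_j}')$ we have
$$\sup_j|\pi(\alpha_{k_j})f|\le C_0\sup_jA_j\pi(u_V)|f|+
\sum_j\pi(\theta_{k_j})|f|.$$
The last sum has integral at most $\|f\|_1$. Hence Lemma \ref{weak} gives the
maximal inequality in (\ref{birkhoff}) with the constant
$832\,C_0+2\le1000\,C_0$.

For $f\in L^2$, Lemma \ref{l2-theory} and
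$\sum_j\|\pi(\alpha_{k_j})f-A_jf\|_1<\infty$ show that
$\pi(\alpha_{k_j})f\to E(f|\mathcal I)$ a.e. By the maximal inequality, the set
of all $f$ with this property is closed in $L^1$. It is therefore all of $L^1$.
\end{proof}

\section{Spectral F{\o}lner sets and the proof of the existence theorem}

We now construct sets with small defect. Theorem \ref{main-sets} is trivial for
compact groups, where we take $F_j=G$. So let $G$ be noncompact. We fix a compact
symmetric neighborhood $V$ of $e$, with $V=\{e\}$ if $G$ is discrete. The first
step is a standard variance estimate.

\begin{lemma}\label{variance}
Let $L$ be compact with $e\in L$, and let $\theta\in M^1(G)$ dominate a positive
multiple of $u_{VL}$. Then there is a constant $C$ such that for all unitary
representations $U$, all vectors $v$, and $g\in L$,
$$\|U(g)v-v\|^2\le C\bigl(\|v\|^2-\|U(\theta)v\|^2\bigr).$$
\end{lemma}

\begin{proof}
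Put $\Phi(w):=\|U(w)v-U(\theta)v\|^2$. Then
$\int\Phi\>d\theta=\|v\|^2-\|U(\theta)v\|^2$, and
$$\|U(g)v-v\|^2=\|U(wg)v-U(w)v\|^2\le2\Phi(wg)+2\Phi(w).$$
We integrate over $w\in V$ and use that the modular function and its reciprocal
are bounded on $L$.
\end{proof}

\begin{lemma}\label{measures}
For each compact $L$ and $\epsilon>0$ there are $b_1,\ldots,b_N\in G$, not
necessarily distinct, such that $\beta:=\frac1N\sum_i\delta_{b_i}$ satisfies
$D_L(\beta*u_V)\le\epsilon$.
\end{lemma}

\begin{proof}
Let $L'$ be a compact symmetric set containing $V\cup VL$, and put
$\theta:=u_{VL'}$ and $\nu:=\theta^**\theta$. Then $0\le U(\nu)\le I$, and Lemma
\ref{variance} reads $\|U(g)v-v\|^2\le C\langle(I-U(\nu))v,v\rangle$ for
$g\in L'$. By the spectral theorem,
$$\|(U(g)-I)U(\nu)^k\|^2\le C\max_{0\le x\le1}x^{2k}(1-x)\le C/k.$$
Taking adjoints, we see that the convolution powers $\nu^{(k)}$ satisfy
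$D_{L'}(\nu^{(k)})\to0$. For $g\in L$, both $u_V$ and $u_V*\delta_g$ are
supported in $L'$. Thus $D_L(\nu^{(k)}*u_V)\le2D_{L'}(\nu^{(k)})\le\epsilon/2$
for some $k$. Finally, $g\mapsto\delta_g*u_V$ is continuous in total variation,
so there is a measure $\beta$ of the required form with
$\|\beta*u_V-\nu^{(k)}*u_V\|\le\epsilon/4$.
\end{proof}

To pass from this measure to a set, we list all samples of a fixed large size
from $\beta$ and place them far away from each other.

\begin{lemma}\label{sets}
For each compact $L$ and $\epsilon>0$ there are arbitrarily large finite sets
$Y\subset G$ such that the sets $yV$ $(y\in Y)$ are pairwise disjoint and
$D_L(u_{YV})\le\epsilon$.
\end{lemma}

\begin{proof}
Take $\beta$ as in Lemma \ref{measures} with $D_L(\beta*u_V)\le\epsilon/2$, and
let $W:=\bigcup_ib_iV$. Let $M\ge8/\epsilon^2$ be an integer and
$\Omega:=\{1,\ldots,N\}^M$. As $G$ is noncompact, each compact set has
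arbitrarily many pairwise disjoint left translates. We may thus choose
$c_1,\ldots,c_M$ such that the $c_lW$ are disjoint, and then $a_\omega$
$(\omega\in\Omega)$ such that the sets $a_\omega\bigcup_lc_lW$ are disjoint. Put
$$Y:=\{a_\omega c_lb_{\omega_l}:\>\omega\in\Omega,\ 1\le l\le M\}.$$
Then $|Y|=MN^M$, the $yV$ are disjoint, and $u_{YV}=\eta*u_V$ for the uniform
distribution $\eta$ on $Y$.

Let $U$ be a unitary representation, $v_0$ a unit vector, and $g\in L$. The
vector $v:=U(u_V)(U(g)-I)v_0$ satisfies $\|v\|\le2$ and
$\|U(\beta)v\|\le\epsilon/2$. We use convexity, the unitarity of $U(a_\omega)$,
and the independence of the coordinates of $\omega$, and obtain
\begin{align*}
\|U(\eta)v\|^2&\le\frac1{|\Omega|}\sum_{\omega\in\Omega}
\Bigl\|\frac1M\sum_{l=1}^MU(c_l)U(b_{\omega_l})v\Bigr\|^2\\
&=\frac{\|v\|^2}{M}+\frac1{M^2}\sum_{l\ne l'}
\langle U(c_l)U(\beta)v,U(c_{l'})U(\beta)v\rangle
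\le\frac4M+\frac{\epsilon^2}4\le\epsilon^2.
\end{align*}
Hence $D_L(u_{YV})\le\epsilon$, and $M$ may be arbitrarily large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main-sets}]
Let $W_1\subset W_2\subset\cdots$ be compact symmetric sets such that each
compact set lies in one of them, and put $F_0:=\{e\}$. Given $F_{k-1}$, Lemma
\ref{sets} provides $Y_k$ with $D_{W_k}(u_{Y_kV})\le1/k$ and
$m(Y_kV)\ge k\cdot m(F_{k-1}^2\cup W_k)$. We define
$$F_k:=Y_kV\cup F_{k-1}^2\cup W_k.$$
These compact sets increase to $G$, and $\|u_{F_k}-u_{Y_kV}\|\le2/k$. In
particular, $(u_{F_k})$ is a spectral F{\o}lner sequence.

The density of $u_V*u_{V^2}$ equals $1/m(V^2)$ on $V$. Hence
$u_{Y_kV}\le C_0u_{Y_kV}*u_{V^2}$ with $C_0=m(V^2)/m(V)$, and $(u_{F_k})$ is
thick. By Theorem \ref{main-sub}, a subsequence is a Birkhoff sequence. We denote
the corresponding sets again by $F_1,F_2,\ldots$. This proves the first
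assertion.

If $G$ is countable, then by Lemma \ref{symmetric} in the appendix the sets $Y_k$
can be chosen symmetric. The $F_j$ are then symmetric with
$F_j^2\subset F_{j+1}$. Put $|g|:=\min\{j\ge0:\>g\in F_j\}$. Then $|g^{-1}|=|g|$,
and for $g,h\ne e$,
$$|gh|\le\max(|g|,|h|)+1\le|g|+|h|.$$
Thus $(g,h)\mapsto|g^{-1}h|$ is a left invariant metric whose balls about $e$ are
the $F_j$.
\end{proof}

\section{Spherical functions and the proof of the lacunary ergodic theorem}

Let $(G,K)$ be a Gelfand pair. The Bochner-Godement theorem (see \cite{W})
implies that
\begin{equation}\label{norm}
\|\gamma\|_*=\sup_{\phi\in\mathcal P}|\tilde\gamma(\phi)|
\end{equation}
for all bounded $K$-biinvariant measures $\gamma$.

\begin{proof}[Proof of Corollary \ref{gelfand}]
For biinvariant $\alpha\in M^1(G)$ and $g\in G$, the $C^*$-identity,
(\ref{norm}), and the product formula for spherical functions give
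\begin{equation}\label{defect}
\|\alpha*\delta_g-\alpha\|_*^2=
\|\alpha*(2\delta_e-\delta_g-\delta_{g^{-1}})*\alpha^*\|_*
=2\sup_{\phi\in\mathcal P}|\tilde\alpha(\phi)|^2(1-{\rm Re}\,\phi(g)).
\end{equation}
Let $L$ be compact and $\epsilon>0$. On the neighborhood
$\{\phi:\>\sup_L|1-\phi|<\epsilon\}$ of $1$, the last factor is at most
$\epsilon$ for $g\in L$. Outside of it, $\tilde\alpha_k\to0$ uniformly. Hence
$D_L(\alpha_k)\to0$, and Theorem \ref{main-sub} applies.
\end{proof}

\begin{remark}
This covers the distributions $\nu^{(k)}$ of the biinvariant random walks on
$GL_n(\b F)$ in \cite{V}, provided that $\nu$ has a continuous, compactly
supported density which is positive at $e$. Indeed, $\nu\le C_0\nu*u_V$ for large
$V$ and $C_0$, so the sequence is thick. Moreover, each neighborhood of
$U_n(\b F)$ generates the group. Thus, for a given compact $L\ni e$, Lemma
\ref{variance} applies to some power $\nu^{(l)}$ and gives
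$1-{\rm Re}\,\phi(g)\le C(1-|\tilde\nu(\phi)|^{2l})$ for $g\in L$ and
$\phi\in\mathcal P$. By (\ref{defect}), $D_L(\nu^{(k)})=O(k^{-1/2})$.
\end{remark}

We now specialize to $G=SL_2(\b F)$ and $K=SU_2(\b F)$. Let
$d:=\dim_{\b R}\b F$, $\ell(g):=2\ln\|g\|$, $\beta_t:=u_{G_t}$, and
$$a_t:=\begin{pmatrix}e^{t/2}&0\\0&e^{-t/2}\end{pmatrix},\quad\quad
n_z:=\begin{pmatrix}1&z\\0&1\end{pmatrix}\quad\quad(t\in\b R,\ z\in\b F).$$
The function $\ell$ is symmetric and subadditive, and $g\in Ka_{\ell(g)}K$. The
volume $m(G_t)$ is proportional to $\int_0^t\sinh^dr\>dr$ and thus comparable to
$e^{dt}$ for $t\ge1$. From now on, $C$ denotes constants which depend only on the
group and may change from line to line.

The spherical functions are given by the Harish-Chandra integral
\begin{equation}\label{hc}
\psi_s(a_t)=\int_K\bigl(e^t|k_{11}|^2+e^{-t}|k_{21}|^2\bigr)^{-s}\>dk
\quad\quad(s\in\b C).
\end{equation}
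In the notation of \cite{V}, $\psi_s$ is the restriction of
$\phi_{i\rho+(is,0)}$. We have $\psi_s=\psi_{d-s}$, and every element of
$\mathcal P$ is of the form $\psi_s$ with $s\in[0,d/2]$ or ${\rm Re}\,s=d/2$; see
\cite{K}. The estimate in \cite{V} concerns purely imaginary $s$. We need its
counterpart for small real $s$, and we derive it from (\ref{hc}) in the same way.
Related estimates appear in \cite{N1} and \cite{NS}.

\begin{lemma}\label{spherical}
\begin{enumerate}
\item[\rm{(1)}] For $t\ge0$ and $0\le s\le1/4$,
$$0\le\psi_s(a_t)-e^{-st}\le Cse^{-st}.$$
For $t\ge0$ and $1/4\le{\rm Re}\,s\le d/2$ we have $|\psi_s(a_t)|\le Ce^{-t/4}$.
\item[\rm{(2)}] For $1\le r\le t$ we have $\|\beta_t-\beta_r\|_*\le C(t-r)/r$.
\end{enumerate}
\end{lemma}

\begin{proof}
The bracket in (\ref{hc}) lies between $e^t|k_{11}|^2$ and $e^t$. The function
$s\mapsto\int_K|k_{11}|^{-2s}dk$ is convex, equal to $1$ at $s=0$, and finite for
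$s<1/2$ (the simplest case of Lemma 2.5 of \cite{V}). It is therefore at most
$1+Cs$ on $[0,1/4]$, which proves the first estimate. On the real line,
$s\mapsto\psi_s(a_t)$ is convex and symmetric about $d/2$. Hence
$|\psi_s|\le\psi_{{\rm Re}\,s}\le\psi_{1/4}$ for $1/4\le{\rm Re}\,s\le d/2$, and
(1) follows.

Since $se^{-sr}\le1/r$, part (1) shows that for all $\psi\in\mathcal P$, $t\ge1$,
and $t/2\le r\le t$,
\begin{equation}\label{increment}
|\psi(a_t)-\psi(a_r)|\le C(1+t-r)/t.
\end{equation}
For $0\le r<t/2$ this is trivial, as $|\psi|\le1$. The integrals
$\int(1+t-\ell(g))\>d\beta_t(g)$ are bounded for $t\ge1$. Thus
$|\psi(a_t)-\tilde\beta_t(\psi)|\le C/t$, and
$$\Bigl|\frac{d}{dt}\tilde\beta_t(\psi)\Bigr|=
\Bigl(\frac{d}{dt}\ln m(G_t)\Bigr)\cdot|\psi(a_t)-\tilde\beta_t(\psi)|\le C/t
\quad\quad(t\ge1).$$
Integration and (\ref{norm}) give (2).
\end{proof}

To use Lemma \ref{filling} we have to compare the $\beta_k$ with the powers of a
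Markov operator. A biinvariant random walk is not suitable, because by the
central limit theorem it spreads over about $\sqrt k$ radii. We use a walk with a
deterministic diagonal part instead. Let $\tau$ be the distribution of $a_1n_z$,
where $z$ is uniformly distributed in the unit ball of $\b F$.

\begin{lemma}\label{walk}
For all integers $k\ge1$,
$$\beta_1*\tau^{(k)}\le C\beta_{k+5}*\beta_1\quad\quad\text{and}\quad\quad
\beta_k\le C\sum_{l=0}^{k-1}e^{-dl}\,\beta_1*\tau^{(k-l)}*\beta_7.$$
\end{lemma}

\begin{proof}
As $a_{-t}n_za_t=n_{e^{-t}z}$, the measure $\tau^{(k)}$ is the distribution of
$a_kn_\zeta$ with $\zeta=\sum_{i=1}^ke^{i-k}z_i$, where the $z_i$ are independent
and uniform in the unit ball. Here $|\zeta|\le2$, so $\ell(n_\zeta)\le3$, and
$\zeta$ has a density bounded by $1$. Thus $\gamma:=\beta_1*\tau^{(k)}$ is left
$K$-invariant and supported in $\{|\ell-k|\le4\}$.

The density of $\gamma$ at $g$ is $m(G_1)^{-1}$ times the probability that
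$gn_{-\zeta}a_{-k}\in G_1$. If two values $z,z'$ of $\zeta$ satisfy this
condition, then $n_{e^k(z-z')}\in G_2$, and hence $|z-z'|\le e^{1-k}$. So the
density of $\gamma$ is at most $Ce^{-dk}$. On the other hand,
$\beta_{k+5}*\beta_1$ has the density $1/m(G_{k+5})$ on $G_{k+4}$. This proves
the first inequality.

The function $g\mapsto\gamma(gG_1)$ is biinvariant, vanishes outside of
$\{|\ell-k|\le5\}$, and has the integral $m(G_1)$. Therefore
$\gamma(a_rG_1)\ge m(G_1)/m(G_{k+5})$ for some $r$ with $|r-k|\le5$. For
$t\in[k-1,k]$ we have $a_rG_1\subset a_tG_7$. It follows that the biinvariant
density $\gamma(gG_7)/m(G_7)$ of $\gamma*\beta_7$ is at least $e^{-dk}/C$ on the
shell $\{k-1\le\ell\le k\}$. We apply this with $k-l$ in place of $k$ and sum
over the shells to get the second inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main-lac}]
In both parts, the asserted convergence is known for $f\in L^2$, and the maximal
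operator over all radii $\ge1$ is bounded on $L^2$ with a bound independent of
the action. For (1) see \cite{N1} and \cite{MNS}, and for (2) see \cite{NS}. It
therefore suffices to prove the weak type inequality. We split the sequence into
finitely many parts and may thus assume that $\kappa\ge4$. Then the integers
$k_j:=\lceil t_j\rceil$ satisfy $k_{j+1}\ge2k_j$. We put $k_0:=0$.

(1) Let $Q:=\pi(\tau)$, $S:=\pi(\beta_1)$, $\bar S:=\pi(\beta_2)$, and
$b:=m(G_2)/m(G_1)$. Then $S=S^*$, and for $f,h\ge0$ Fubini's theorem gives
\begin{align*}
S(f\cdot Sh)(x)&=\frac1{m(G_1)^2}\int_{G_1}\int_{vG_1}f(xv)h(xw)\>dm(w)\>dm(v)\\
&\le\frac1{m(G_1)^2}\int_{G_2}h(xw)\int_{wG_1}f(xv)\>dm(v)\>dm(w)
=b\,\bar S(h\cdot Sf)(x).
\end{align*}
This is condition (1) of Lemma \ref{filling}. With the constant $C$ of Lemma
\ref{walk} we put
$$P_j:=Q^{k_j-k_{j-1}},\quad\quad R_{i,j}:=C\pi(\beta_{k_j-k_i+5}),\quad\quad
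R_j:=C\pi(\beta_{k_j+5}).$$
Condition (2) follows from the first inequality of Lemma \ref{walk}. Condition
(3) follows from Lemma \ref{spherical}(2), since
$k_i/(k_j-k_i)\le2\cdot2^{i-j}$. Condition (4) is the $L^2$ maximal inequality
quoted above. We conclude that $h\mapsto\sup_jSQ^{k_j}|h|$ is of weak type
$(1,1)$, with one constant for all sequences of positive integers with
$k_{j+1}\ge2k_j$.

For each $l\ge0$, the positive terms of $(k_j-l)_j$ form such a sequence. Hence,
for $f\ge0$, the functions $H_l:=\sup_{j:\,k_j>l}SQ^{k_j-l}\pi(\beta_7)f$ satisfy
$$\sum_{l\ge0}\mu\bigl(H_l>e^{dl/2}\lambda\bigr)\le C\|f\|_1/\lambda.$$
Outside of the union of these sets, $\beta_{t_j}\le C\beta_{k_j}$ and Lemma
\ref{walk} give
$$\sup_j\pi(\beta_{t_j})f\le C\sum_{l\ge0}e^{-dl}H_l\le C\lambda.$$
This proves (1).

(2) Let $q:=2r-1$. We recall from \cite{FP} that $\sigma_k=p_k(\sigma_1)$ for
polynomials $p_k$ which are even for even $k$, and that the analogue of
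(\ref{hc}) is
$$p_k\Bigl(\frac{q^s+q^{1-s}}{q+1}\Bigr)=E\bigl(q^{-s(k-2\min(J,k))}\bigr).$$
Here $J$ is an $\b N_0$-valued random variable with $P(J\ge i)=q^{1-i}/(q+1)$ for
$i\ge1$. The left side is invariant under $s\mapsto1-s$, and each point of
$[0,1]$ occurs as an argument for some $s\in[0,1/2]$ or ${\rm Re}\,s=1/2$. For
$0\le s\le1/4$, the right side lies between $q^{-sk}$ and
$q^{-sk}E(q^{2sJ})\le q^{-sk}(1+Cs)$. For $1/4\le{\rm Re}\,s\le1/2$, its modulus
is at most $Cq^{-k/4}$, by convexity as before. As in (\ref{increment}) we obtain
$|p_k-p_l|\le C(k-l)/l$ on $[0,1]$ for $1\le l<k$. For even $k$ and $l$ this
holds on $[-1,1]$, and the spectral theorem yields
\begin{equation}\label{free}
\|\sigma_k-\sigma_l\|_*\le C(k-l)/l.
\end{equation}

Let $\Sigma$ be the set of the generators and their inverses, with the uniform
distribution. Following Bufetov \cite{Bu}, we consider the Markov operator
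$$Qf(x,a):=\frac1q\sum_{a'\in\Sigma,\ a'\ne a^{-1}}f(xa,a')$$
on $X\times\Sigma$. Let $S$ be the average over $\Sigma$. Then
$SQ^kf=\pi(\sigma_k)f$ for functions $f$ on $X$. We apply Lemma \ref{filling}
with $\bar S:=S$, $b:=1$, and
$$P_j:=Q^{k_j-k_{j-1}},\quad\quad R_{i,j}:=2r\,SQ^{k_j-k_i}S,\quad\quad
R_j:=2r\,SQ^{k_j}S.$$
Condition (1) holds because $S$ is a conditional expectation, and (2) holds
because $f\le2r\,Sf$ for $f\ge0$. Condition (3) follows from (\ref{free}), and
(4) is again the $L^2$ maximal inequality. The conclusion of the lemma is the
required estimate.
\end{proof}

\section{Appendix}

The following lemma was used at the end of Section 3. We obtain a symmetric set
by thinning a convolution square along a random graph. The idea of replacing the
complete graph in a square by an expander is that of derandomized squaring
\cite{RV}.

\begin{lemma}\label{symmetric}
Let $G$ be a countably infinite group, $L\subset G$ finite, and $\epsilon>0$.
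Then there are arbitrarily large finite symmetric sets $F\subset G$ with
$D_L(u_F)\le\epsilon$.
\end{lemma}

\begin{proof}
We may assume that $\epsilon\le1$. By Lemma \ref{sets} there is a finite set $B$
with $D_L(u_B)\le\epsilon/2$. Choose $a_1,a_2,\ldots\in G$ such that $a_i$ is not
a product of at most seven factors from $B\cup\{a_1,\ldots,a_{i-1}\}$ and their
inverses. The sets $a_iB$ are then disjoint. For $N\in\b N$ put
$$Y:=\bigcup_{i\le N}a_iB,\quad\quad n:=|Y|=N|B|,\quad\quad
\gamma:=u_Y^**u_Y=\frac1{n^2}\sum_{y,y'\in Y}\delta_{y^{-1}y'}.$$
As $\gamma$ is the convolution of a probability measure with $u_B$ on the right,
$D_L(\gamma)\le\epsilon/2$.

We claim that the equation
\begin{equation}\label{quadruple}
y_1^{-1}y_2=y_3^{-1}y_4\quad\quad(y_1,\ldots,y_4\in Y)
\end{equation}
has at most $cn^2$ solutions, where $c$ depends only on $|B|$. Write
$y_l=a_{i_l}b_l$ with $b_l\in B$. By the choice of the $a_i$, the largest of the
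indices $i_1,\ldots,i_4$ occurs at least twice. So there are at most three
different indices. If there are three, then one of them occurs only once, and
(\ref{quadruple}) determines it in terms of the other two and of
$b_1,\ldots,b_4$. This proves the claim.

Now let $0<p\le1/2$. To each unordered pair $\{y,y'\}\subset Y$ with $y\ne y'$ we
attach the set $Z=\{y^{-1}y',(y')^{-1}y\}$, which has one or two elements. We
select the pairs independently, each with probability $2p/|Z|$. Let $F$ be the
union of the sets $Z$ of the selected pairs. Then $F$ is symmetric. Put
$\xi_{y,y'}:=|Z|/2$ for selected pairs and $\xi_{y,y'}:=0$ otherwise, so that
$E\xi_{y,y'}=p$ for $y\ne y'$. Identifying functions on $G$ with measures, we
have
$$\omega:=\sum_{y,y'\in Y}\xi_{y,y'}\delta_{y^{-1}y'}
=\sum_{\text{selected pairs}}{\bf 1}_Z.$$
Two of the sets $Z$ are either disjoint or equal, and each coincidence gives a
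solution of (\ref{quadruple}). Two different pairs are both selected with
probability at most $4p^2$. Therefore
\begin{equation}\label{collisions}
E\|\omega-{\bf 1}_F\|\le8cp^2n^2.
\end{equation}

Consider the $n\times n$ matrix $\Xi:=(\xi_{y,y'}-p)$. For a unitary
representation $U$ and unit vectors $v,w$,
$$|\langle U(\omega-pn^2\gamma)v,w\rangle|=
\Bigl|\sum_{y,y'}\Xi_{y,y'}\langle U(y')v,U(y)w\rangle\Bigr|\le n\|\Xi\|.$$
The matrix $\Xi+pI$ is symmetric with zero diagonal, and its entries above the
diagonal are independent, centered, and bounded by $1$. Hence
$E\,{\rm tr}\bigl((\Xi+pI)^4\bigr)\le2n^3$, and thus $E\|\Xi\|\le3n^{3/4}$. In
combination with (\ref{collisions}) this gives
$$E\Bigl\|\frac{{\bf 1}_F}{pn^2}-\gamma\Bigr\|_*\le8cp+\frac3{pn^{1/4}}.$$
We first fix $p$ so small, and then take $N$ so large, that the right side is at
most $\epsilon/8$. We choose a realization for which the norm is at most
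$\epsilon/8$. The trivial representation shows that
$\bigl||F|/(pn^2)-1\bigr|\le\epsilon/8$. Therefore
$\|u_F-\gamma\|_*\le\epsilon/4$ and $D_L(u_F)\le\epsilon$. Finally,
$|F|\ge pn^2/2$ is arbitrarily large for large $N$.
\end{proof}

\end{document}
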